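\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\rr}{\mathbf{r}}

\title{\bf Exact Synthesis and Monitoring for Robot Swarms with Untimed or Pausable SwarmSTL, in Time Polynomial in the Swarm Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Swarm Signal Temporal Logic (SwarmSTL) describes $N$ agents through a few averages, their generalized moments. We show that a broad class of such specifications can be analyzed exactly in time polynomial in $N$. The agents are points with bounded steps and no collision constraints. The compact semialgebraic workspace, the continuous piecewise polynomial moment functions and the step bound are fixed, and all data are rational. For a formula without time bounds, we decide whether a given configuration has a satisfying execution, and construct one. With time bounds, we do the same among executions that tolerate a pause at the start and at least every $T$ slots, for fixed $T$. Without pauses, a one-slot deadline is already NP-hard. The answers of our algorithms depend on the configuration only through $N$, its moments and $O(\log N)$ further bits. These summaries can be merged, so agents that know their exact positions and their connected communication graph can obtain the summary of the swarm with $2(N-1)$ messages. The order $\log N$ is optimal, even for first and second moments in a convex hexagon.
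\end{abstract}

\section{INTRODUCTION}

A swarm of $N$ robots in the plane has a state space of dimension $2N$. Once its task is written in temporal logic, one can ask whether some execution meets the specification (\textit{synthesis}), whether all do (\textit{verification}), and what follows from the execution seen so far (\textit{monitoring}). General exact methods for continuous configuration spaces take time at least exponential in the dimension \cite{SS,BPR}. One therefore usually grids the workspace, restricts the shape of the swarm, or demands a robustness margin. Each of these steps can lose solutions.

SwarmSTL \cite{YXJ} lets a specification refer only to \textit{generalized moments (GMs)}, such as the centroid. Yan and Julius \cite{YJ} estimate the GMs by gossip and Kalman filtering, attach confidence levels to formulas about the past, and point to distributed synthesis as the next step. For that step the GMs may not be enough. An agent deciding whether to continue a delivery needs to know whether the mission can still be completed, and two swarms with equal GMs may differ in what they can do. How much information do the GMs omit? Does a specification written in GMs really avoid the exponential dependence on $N$?

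We answer both questions for the dynamics of \cite{YJ}, that is, for point agents with bounded steps that may share a position. We fix a compact semialgebraic workspace in any dimension, continuous piecewise polynomial moment functions, and a step bound. All data are rational.
\begin{itemize}
\item For formulas without time bounds, exact synthesis and verification take time polynomial in $N$. For arbitrary formulas, so does synthesis among executions that tolerate a pause at the start and at least every $T$ slots, with $T$ fixed (Theorem \ref{main}). Taking each agent to its own goal under a constraint on the GMs is also decidable in polynomial time (Theorem \ref{goals}).
\item For these temporal logic questions the GMs omit only $O(\log N)$ bits. Given exact positions, those bits can be aggregated through the network as a sum would be (Theorem \ref{summary} and Corollary \ref{monitor}).
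\item In general $\log_2N-5$ bits are necessary. If no pause is required, synthesis is NP-hard (Propositions \ref{bits} and \ref{hard}).
\end{itemize}
The degree of the polynomial depends on the fixed model and on $T$. We do not estimate it, and we do not claim that the algorithms are practical.

The algorithms rest on a geometric fact (Theorem \ref{cluster}). Every swarm can gather into a bounded number of clusters without changing its GMs. Moreover, if two clustered configurations can be joined under a constraint on the GMs, then they can be joined through clustered configurations. The continuous swarm thus reduces to a bounded number of points, each carrying a counter.

\textbf{Related Work.} Belta and Kumar \cite{BK} and Kloetzer and Belta \cite{KB} control swarms through low-order moments, with controllers built for those particular features. Counting agents gives exact abstractions when each agent has finitely many states \cite{GS,SNO}. Our abstraction is a counterpart for continuous agents. The closest mathematical results concern symmetric semialgebraic sets of fixed degree with \textit{one} coordinate per agent. For these, Basu and Riener \cite{BR} compute the first Betti numbers, and Riener, Schabert and Vu \cite{RSV} decide connectivity, in polynomial time. Both use the theorem of Arnold, Givental and Kostov that ordered points on a line with prescribed first power sums form a contractible or empty set. Its planar analogue is false, as Section \ref{case} illustrates. For several coordinates per agent, G\"orlach, Riener and Wei{\ss}er \cite{GRW} show that positivity can be tested on clustered configurations, which does not by itself settle connectivity. We borrow from \cite{GRW,BR15} the idea of a symmetric perturbation with clustered critical points, and from \cite{BR15} its combination with Morse theory. The monitoring verdicts are those of \cite{BLS}, restricted to continuations that the swarm can execute. To our knowledge, no exact temporal logic algorithm polynomial in $N$ was known for general GMs of a planar swarm.

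\section{SWARM MODEL AND SWARMSTL}

\subsection{Dynamics and Generalized Moments}

The agents move in a workspace $S\subset\R^d$. A \textit{configuration} is a point $\s=(s^1,\dots,s^N)\in S^N$. An \textit{execution} is a sequence of configurations with
\begin{equation}
\s(k+1)=\s(k)+\mathbf u(k),\qquad \|\mathbf u(k)\|_\infty\le u_{\max}.
\end{equation}
All such inputs are allowed, and constraints are imposed only at the slots $k=0,1,\dots$

\begin{definition}[after \cite{YXJ}]
The GMs associated with $P:S\to\R^v$ are
\begin{equation}
\eta(\s)=\frac1N\sum_{j=1}^NP(s^j).
\end{equation}
\end{definition}

For $A\subset\R^v$, let $X_A=\{\s\in S^N:\eta(\s)\in A\}$. When $A$ is a point, $X_A$ is called a \textit{fiber}. Let $Z_K\subset(\R^d)^N$ be the closed set of tuples with at most $K$ distinct entries. ``Component'' always means connected component.

\subsection{Untimed Formulas and Pausable Executions}

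We use SwarmSTL without external events:
\begin{equation}
\phi::=\top\mid a^T\eta\le c\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathcal U_I\,\phi\mid\phi\,\mathcal S_I\,\phi .
\end{equation}
Here $a,c$ are rational and $I$ is an interval of nonnegative integers. Unlike \cite{YJ}, we allow $I$ to be unbounded. The formula $\phi_1\mathcal U_I\phi_2$ holds at $k$ if $\phi_2$ holds at some $k'$ with $k'-k\in I$ and $\phi_1$ holds throughout $[k,k']$. The operator $\mathcal S_I$ is its mirror image in the past. An execution satisfies $\phi$ if $\phi$ holds at slot $0$.

The \textit{label} of a configuration lists the truth values of the atoms of $\phi$. Satisfaction depends only on the word of labels. To \textit{stretch} a word at a set of slots is to replace the letter in each of these slots by a finite, positive number of copies.

\begin{definition}
An execution is \textit{$T$-pausable for $\phi$} if there are slots $0=k_0<k_1<\cdots$ with $k_{i+1}-k_i\le T$ such that every stretching of its label word at these slots satisfies $\phi$.
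\end{definition}

Such an execution satisfies $\phi$. It may meet tight deadlines between the $k_i$, while at each $k_i$ the swarm can wait, for instance for a round of gossip of unknown duration.

A formula is \textit{untimed} if all its intervals are $[0,\infty)$. By induction on the formula, an untimed formula has the same truth value at a slot and at each copy of that slot in a stretching. Hence \textit{every execution that satisfies an untimed formula is $1$-pausable for it}.

\section{PROBLEM STATEMENT AND APPROACH}

\begin{assumption}\label{model}
The model $(S,P,u_{\max})$ and the integer $T\ge1$ are fixed. The set $S$ is compact and semialgebraic. The map $P$ is continuous, and polynomial on each of finitely many semialgebraic sets covering $S$. All defining coefficients and $u_{\max}>0$ are rational.
\end{assumption}

Piecewise polynomials allow constraints on every single agent. For example, no agent lies in $\{g>0\}$ exactly when the mean of $\max(g,0)$ is at most $0$.

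\textbf{Problem 1:} Given a rational $\s(0)$ and a formula $\phi$, decide whether some execution from $\s(0)$ is $T$-pausable for $\phi$, and find one.

\textbf{Problem 2:} Find a short summary of $\s(0)$ that determines the answer to Problem 1 for every $\phi$, and that the agents can compute by pairwise communication.

Section \ref{geo} proves that $X_A$ and $X_A\cap Z_K$ have the same components for a constant $K$. Section \ref{sum} uses this to construct the summary, and Section \ref{syn} solves both problems. We rely on the following known facts, together with the dimension theory of semialgebraic sets.

(F1) A semialgebraic set has finitely many components, each semialgebraic and path connected. Their number is bounded in a semialgebraic family \cite{BPR}.

(F2) If the number of variables and the degrees are fixed, the following take polynomial time: eliminating quantifiers, describing the components of a semialgebraic set, finding in each an algebraic point of bounded degree, and joining two such points of a component by a semialgebraic path \cite{SS,BPR}.

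(F3) Every closed semialgebraic subset of $\R^d$ is the zero set of a semialgebraic function of class $C^4$ \cite[C.22]{DM}.

(F4) Let $f$ be a $C^4$ function on an open subset of a Euclidean space, with only nondegenerate critical points. Near a critical point $p$, the function $f-f(p)$ is a quadratic form in suitable $C^1$ coordinates. Suppose that $a$ is a regular value, $\{f\le a\}$ is compact, and $c$ is the largest critical value below $a$. For small $\epsilon>0$, the set $\{f\le a\}$ deformation retracts onto the union of $\{f\le c-\epsilon\}$ and one disc for each critical point $p$ of value $c$. On that disc $f<c$ except at $p$ \cite{Mil,Pal}.

(F5) The label words satisfying a formula are accepted by a computable B\"uchi automaton. For an untimed formula with $|\phi|$ subformulas, it can be built in time $2^{O(|\phi|)}$. B\"uchi automata can be complemented effectively \cite{LPZ,Tho}.

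\section{CLUSTERING AT CONSTANT GENERALIZED MOMENTS}\label{geo}

In this section $S$ is any compact semialgebraic set and $P$ is any continuous semialgebraic map on it. Replacing $S$ by the graph of $P$, which is homeomorphic to $S$, we may assume that $P$ is linear. By (F3) and squaring, there is a semialgebraic $C^4$ function $\rho\ge0$ on $\R^d$ with zero set $S$. Put $w=v+1$ and
\[
R=(P,\rho):\R^d\to\R^w,\qquad m(\s)=\sum_{j=1}^NR(s^j).
\]
The fiber over $y$ is then $m^{-1}(Ny,0)\subset(\R^d)^N$. It may be singular, so we approximate it by sublevel sets.

\subsection{A Function with Clustered Critical Points}

\begin{lemma}\label{tilt}
There are a polynomial $Q$ on $\R^d$ and an integer $\kappa_0$ such that $Q_\lambda=Q+\lambda^TR$ has at most $\kappa_0$ critical points for every $\lambda\in\R^w$. Moreover, the set $\Lambda$ of those $\lambda$ for which $Q_\lambda$ has a degenerate critical point has dimension less than $w$.
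\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the space of polynomials of degree at most $3w+2$. By Hermite interpolation, the gradients and Hessians of $Q\in\mathcal Q$ at any $M\le w+1$ distinct points can be prescribed freely. Let $E_M$ be the semialgebraic set of tuples $(Q,\lambda,x_1,\dots,x_M)$ in which the $x_a$ are distinct degenerate critical points of $Q_\lambda$. For fixed $\lambda$ and $x_1,\dots,x_M$, this condition on $Q$ has codimension $M(d+1)$. Hence
\[
\dim E_M\le\dim\mathcal Q+w-M .
\]
For generic $Q$, the part of $E_M$ above $Q$ therefore has dimension at most $w-M$. Fix a $Q$ that is generic for both $M=1$ and $M=w+1$.

The case $M=1$ gives $\dim\Lambda<w$. The case $M=w+1$ shows that each $Q_\lambda$ has at most $w$ degenerate critical points. Its other critical points are isolated. By (F1) the critical set is finite, and its size is bounded uniformly in $\lambda$.
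\end{proof}

Neither $Q$ nor $\kappa_0$ depends on $N$. For $\delta>0$ and $z\in\R^w$, define
\begin{equation}\label{f}
f(\s)=\tfrac12\|m(\s)-z\|^2+\delta\sum_{j=1}^NQ(s^j).
\end{equation}

\begin{lemma}\label{morse}
All critical points of $f$ lie in $Z_{\kappa_0}$. For each $N$ and $\delta$, they are nondegenerate for almost every $z$.
\end{lemma}

\begin{proof}
The gradient of $f$ with respect to $s^j$ is $\delta\nabla Q_\lambda(s^j)$, where $\lambda=(m(\s)-z)/\delta$ is the same for all $j$. This proves the first claim.

Let $\Sigma=\{(\s,\lambda):\nabla Q_\lambda(s^j)=0\text{ for all }j\}$, and define $G(\s,\lambda)=m(\s)-\delta\lambda$ on $\Sigma$. The critical points of $f$ correspond to $G^{-1}(z)$. The projection of $\Sigma$ to $\lambda$ is finite-to-one. Thus the part of $\Sigma$ above the closure of $\Lambda$ has dimension less than $w$, and almost every $z$ avoids its image under $G$.

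On the rest of $\Sigma$, the block diagonal matrix $H=\operatorname{diag}(\nabla^2Q_\lambda(s^j))$ is invertible. There $\Sigma$ is locally a graph $\s(\lambda)$ with derivative $-H^{-1}J^T$, where $J$ is the Jacobian of $m$. So
\[
\frac{dG}{d\lambda}=-(\delta I+JH^{-1}J^T),\qquad \nabla^2f=\delta H+J^TJ .
\]
Since $\det\nabla^2f=\det(\delta H)\det(I+\delta^{-1}JH^{-1}J^T)$, the Hessian is invertible whenever $dG/d\lambda$ is. Sard's theorem finishes the proof.
\end{proof}

\subsection{Components of Sublevel Sets}

Put $\kappa=\kappa_0+2$, fix $K\ge\kappa$, and write $Z=Z_K$. Call a set \textit{reducible} if each of its components meets $Z$ in a nonempty connected set.

\begin{lemma}\label{sub}
Let $U\subset(\R^d)^N$ be open and let $f:U\to\R$ be $C^4$, both invariant under permutations of the agents. Suppose that $\{f\le b\}$ is compact, and that all critical points are nondegenerate and lie in $Z_{\kappa_0}$. Then $\{f<b\}$ is reducible.
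\end{lemma}

\begin{proof}
We begin with two ways of descending inside $Z$.

First, the negative gradient flow commutes with transpositions of agents, so it preserves each equality $s^i=s^j$. Every trajectory in $\{f<b\}$ converges to a critical point. Hence every component meets $Z$, and every point of $Z\cap\{f<b\}$ descends inside $Z$ to a critical point.

Second, let $p$ be a critical point of positive index. Let $V$ be the sum of the negative eigenspaces of its Hessian, and take $0\ne\xi\in V$. If $\xi^i=\xi^j$ whenever $p^i=p^j$, then the line $p+\R\xi$ lies in $Z_{\kappa_0}$. Otherwise some transposition $\tau$ fixes $p$ but not $\xi$. It commutes with the Hessian, so $\xi-\tau\xi$ is a nonzero vector of $V$ that moves only two agents. Replace $\xi$ by this vector. In both cases $p+\R\xi\subset Z$, and $f$ restricted to this line has a nondegenerate maximum at $p$.

In a small ball of the coordinates in (F4), the set $\{f<f(p)\}$ is connected if the index is at least two. If the index is one, it has two components, and the line enters one on each side of $p$. We conclude:

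$(*)$ If a critical point $p$ is in the closure of a component of $\{f<f(p)\}$, then a segment in $Z$ leads from $p$ directly into that component.

We now show that $\{f<a\}$ is reducible for $a\le b$, by induction on the number of critical values below $a$. If there is none, the set is empty. Otherwise let $c$ be the largest, and take two points of $Z$ in one component of $\{f<a\}$. By the flow we may assume that they are critical points, with values at most $c$. By (F4) they lie in one component of
\[
\{f<c\}\cup\{p:\nabla f(p)=0,\ f(p)=c\}.
\]
They are therefore linked by a finite chain in which components of $\{f<c\}$ alternate with critical points of value $c$ in their closures. By $(*)$, each link is realized by a segment in $Z$. By induction, each component of $\{f<c\}$ meets $Z$ in a connected set. So the two points lie in one component of $Z\cap\{f<a\}$.
\end{proof}

\subsection{The Cluster Theorem}

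\begin{theorem}\label{cluster}
Let $S$ be compact and semialgebraic, and let $P:S\to\R^v$ be continuous and semialgebraic. There is an integer $\kappa=\kappa(S,P)$ such that, for all $N$, all $K\ge\kappa$ and all $A\subset\R^v$, every component of $X_A$ meets $Z_K$ in a nonempty connected set.
\end{theorem}

\begin{proof}
First let $F=m^{-1}(z_0)$ be a nonempty fiber, and let $U$ be its open $\epsilon$-neighborhood. The function $f_0=\frac12\|m-z_0\|^2$ is at least some $3a>0$ on $\partial U$. By Lemma \ref{morse} we can choose $f$ of the form (\ref{f}), with nondegenerate critical points, such that $|f-f_0|<a$ on $\overline U$. Then $\{\s\in U:f\le2a\}$ is compact. By Lemma \ref{sub}, $\{\s\in U:f<2a\}$ is reducible, and it contains $F$.

Let $C$ be a component of $F$ and $C^\epsilon$ its $\epsilon$-neighborhood. The finitely many components of $F$ are compact. So for small $\epsilon$, the component of the sublevel set that contains $C$ lies in $C^\epsilon$. Its intersection with $Z$ is a nonempty connected set $D_\epsilon$ with
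\[
C\cap Z\subset D_\epsilon\subset C^\epsilon\cap Z .
\]
By compactness $C\cap Z\ne\emptyset$. If two disjoint open sets separated $C\cap Z$, they would cover $C^\epsilon\cap Z$ for small $\epsilon$, and would separate $D_\epsilon$. Thus every fiber is reducible.

Now let $C$ be a component of $X_A$. It is a union of components of fibers, so it meets $Z$. Suppose that $C\cap Z$ is the disjoint union of nonempty relatively closed sets $B_0$ and $B_1$. Each fiber component in $C$ meets exactly one $B_i$. This divides $C$ into nonempty sets $C_0$ and $C_1$. We show that both are closed in $C$, which is a contradiction.

Let $\s_n\in C_i$ converge to $\s\in C$. Let $D_n$ be the fiber component of $\s_n$, and pick $\rr_n\in D_n\cap B_i$. Along a subsequence, $\rr_n\to\rr$ and $D_n\to D$ in the Hausdorff metric. The set $D$ is connected, lies in one fiber, and contains $\s$ and $\rr$. Hence $\rr\in C\cap Z$, so $\rr\in B_i$ and $\s\in C_i$.
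\end{proof}

\section{MERGEABLE SUMMARIES OF A SWARM}\label{sum}

Assumption \ref{model} holds from now on.

\subsection{Computing Classes}

A \textit{class} of $X_A$ is the union of one component and its images under permutations of the agents. Below, $A$ is given by a Boolean combination of rational linear inequalities. Configurations in $Z_K$ are given by algebraic points of bounded degree.

\begin{lemma}\label{classes}
Fix $K\ge\kappa$. In time polynomial in $N$ and the input length, one can

(a) list the classes of $X_A$, each with a representative in $Z_K$;

(b) find the class of a given $\rr\in X_A\cap Z_K$;

(c) given $\rr,\rr'\in Z_K$ in one class, find a path in $X_A$ from $\rr$ to an explicit permutation of $\rr'$.

A fiber has $O(N^{\kappa-1})$ classes, uniformly over all fibers.
\end{lemma}

\begin{proof}
For nonnegative integers $\n=(n_1,\dots,n_K)$ with sum $N$, put
\[
W_\n=\Big\{x\in S^K:\frac1N\sum_an_aP(x_a)\in A\Big\}.
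\]
A \textit{pattern} is a pair $(\n,B)$, where $B$ is a component of $W_\n$. A \textit{piece} with this pattern is a pair $(g,B)$, where $g:\{1,\dots,N\}\to\{1,\dots,K\}$ assigns $n_a$ agents to group $a$. It stands for the set $B_g$ of configurations $x_g=(x_{g(1)},\dots,x_{g(N)})$ with $x\in B$.

The sets $B_g$ are connected and cover $X_A\cap Z_K$. They are closed in $X_A$, because $S^K$ is compact and $B$ is closed in $W_\n$. Let $\Gamma$ be the graph on the pieces in which two pieces are adjacent when their sets meet. Its components correspond to those of $X_A\cap Z_K$, and hence, by Theorem \ref{cluster}, to those of $X_A$.

Permutations of the agents act on $\Gamma$, and the orbits of vertices are the patterns. So the classes correspond to the components of the quotient graph $\overline\Gamma$. The orbit of a pair $(g,g')$ is determined by the table $t_{ab}=|g^{-1}(a)\cap g'^{-1}(b)|$. The sets $B_g$ and $B'_{g'}$ meet exactly when
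\begin{equation}\label{meet}
\exists x\in B,\ x'\in B':\quad x_a=x'_b\ \text{ whenever } t_{ab}>0 .
\end{equation}
There are at most $(N+1)^{K-1}$ vectors $\n$ and $(N+1)^{K^2}$ tables, and the number of variables in (\ref{meet}) is fixed. By (F2) we can construct $\overline\Gamma$ in polynomial time. This gives (a).

For (b), write $\rr=x_g$ and find the component of $W_\n$ that contains $x$. For (c), follow a path in $\overline\Gamma$. At each edge, move inside the current set $B$ to a solution of (\ref{meet}), and regroup the agents according to the table. In the last set $B$, move to the positions of $\rr'$.

For the final claim take $K=\kappa$. When $A$ is a point, all the sets $W_\n$ belong to one semialgebraic family, so (F1) bounds their numbers of components.
\end{proof}

\subsection{Merging Summaries}

Lemma \ref{classes} does not yet locate a configuration with $N$ distinct positions. Gathering the agents one after another could produce algebraic numbers of exponentially growing degree. We avoid this by returning to rational data after each merge.

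\begin{definition}
The \textit{summary} of a rational configuration $\s$ of $n$ agents is $(n,y,\iota)$. Here $y=\eta(\s)$, and $\iota$ is the position of the class of $\s$ in the list that a fixed deterministic algorithm for Lemma \ref{classes}(a) produces for $n$ agents, $A=\{y\}$ and $K=\kappa$. The \textit{representative} of the summary is that of this class.
\end{definition}

\begin{theorem}\label{summary}
Under Assumption \ref{model}:

(a) The index $\iota$ has at most $(\kappa-1)\log_2n+O(1)$ bits.

(b) The summaries of two disjoint groups of agents determine the summary of their union. It can be computed in time polynomial in the group sizes and the lengths of the two summaries.

(c) Given a rational $\s$, one can compute in polynomial time its summary and a path with constant GMs from $\s$ to an explicit permutation of the representative.
\end{theorem}

\begin{proof}
Part (a) follows from the last claim of Lemma \ref{classes}.

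For (b), let $\s,\s'$ have summaries $(n,y,\iota)$ and $(n',y',\iota')$, and compute their representatives $\rr,\rr'$. The union has GMs $y''=(ny+n'y')/(n+n')$. Each group can move to a permutation of its representative while its own GMs stay constant, and then the GMs of the union stay constant too. So $(\s,\s')$ lies in the same class of the fiber over $y''$ as $(\rr,\rr')\in Z_{2\kappa}$. Compute the list for $n+n'$ agents and $y''$. Lemma \ref{classes}(b), with $K=2\kappa$, tells which listed representative is in the class of $(\rr,\rr')$.

For (c), the first agent is handled directly by Lemma \ref{classes}. Suppose the first $n$ agents have been moved to a permutation of their representative. Together with agent $n+1$ they form a configuration in $Z_{2\kappa}$. Lemma \ref{classes} finds its class and moves it to a permutation of the next representative, while the other agents rest. Each representative is computed afresh from a rational vector $y$ of polynomial length. Its degree is therefore bounded and its length is polynomial, so all $N$ stages take polynomial time.
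\end{proof}

\section{SYNTHESIS AND DISTRIBUTED MONITORING}\label{syn}

\subsection{An Exact Finite Abstraction}

Let $\phi$ have $q\ge1$ atoms. Their hyperplanes divide $\R^v$ into $O(q^v)$ nonempty sets $A_\sigma$, one for each label $\sigma$. Define a directed graph $\mathcal G_T$ whose vertices are the classes of the sets $X_{A_\sigma}$. For $1\le h\le T$, it has an edge from $C$ to $C'$ carrying the word $\sigma_0\cdots\sigma_{h-1}$ if some execution $\s(0),\dots,\s(h)$ starts in $C$, ends in $C'$, and has label $\sigma_k$ at each slot $k<h$. We \textit{mark} the first letter of every edge. An infinite path then spells a marked word.

\begin{lemma}\label{abs}
The graph $\mathcal G_T$ can be constructed in time polynomial in $N$ and the length of the atoms. Moreover:

(a) An execution, cut at slots $0=k_0<k_1<\cdots$ with gaps at most $T$, gives a path that spells its label word, marked at the $k_i$.

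(b) For every infinite path and every configuration in its first vertex, some execution from that configuration has as its label word a stretching of the word of the path at the marks.
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), let $\s\in C$, and take an execution that witnesses an edge out of $C$. After a permutation of the agents, it starts in the component of $\s$. Join $\s$ to this starting point by a path with constant label. By uniform continuity the path can be traversed in finitely many steps of size at most $u_{\max}$. Then run the witness, and continue with the next edge.

The vertices are given by Lemma \ref{classes}. To find the edges, regard the $h$-step trajectory of an agent as one point of the compact semialgebraic set
\[
S_h=\{(s_0,\dots,s_h)\in S^{h+1}:\|s_{k+1}-s_k\|_\infty\le u_{\max}\},
\]
with the moment map $P_h=(P(s_0),\dots,P(s_h))$. Choose $K\ge\kappa$ with $K\ge\kappa(S_h,P_h)$ for all $h\le T$. By Theorem \ref{cluster}, any witness can be deformed, with its GMs fixed at every slot, into one in which the agents follow at most $K$ distinct trajectories. The deformation preserves the labels, and it keeps the first and last configurations in their components.

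It therefore suffices to examine each word, each $\n$, and each pair of patterns $(\n,B)$ of $C$ and $(\n,B')$ of $C'$. We ask for $x(0),\dots,x(h)\in S^K$ with $x(0)\in B$ and $x(h)\in B'$ that obey the step bound and, with group sizes $\n$, have the prescribed labels. These are polynomially many questions in a fixed number of variables. By (F2) we can answer them and obtain witnesses.
\end{proof}

A \textit{plan} is a finite list of steps and of semialgebraic paths with constant label. Each path is to be traversed in sufficiently small steps. A final part of the list is repeated forever, with a permutation of the agents after each repetition.

\begin{theorem}\label{main}
Under Assumption \ref{model}, let $\s(0)\in S^N$ be rational, let $\phi$ be a formula, and let $L\ge N$ be the length of this input.

(a) If $\phi$ is untimed, one can decide in time $2^{O(|\phi|)}L^{O(1)}$ whether some execution from $\s(0)$ satisfies $\phi$, and whether all do.

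(b) For any $\phi$, one can decide in time $c(\phi)L^{O(1)}$ whether some execution from $\s(0)$ is $T$-pausable for $\phi$. The factor $c(\phi)$ depends only on the logical structure and the intervals of $\phi$.

A plan for such an execution, if one exists, is found within the same time. The answers depend on $\s(0)$ only through its summary.
\end{theorem}

\begin{proof}
The configuration $\s(0)$ lies in the same vertex $C_0$ of $\mathcal G_T$ as the representative of its summary. Theorem \ref{summary} and Lemma \ref{classes}(b) find this vertex.

For (a), take $T=1$. Stretching does not affect $\phi$. By Lemma \ref{abs}, a satisfying execution exists exactly when some path from $C_0$ spells a word that satisfies $\phi$. This is a search for a reachable accepting cycle in the product of $\mathcal G_1$ with the automaton of (F5). Applying it to $\neg\phi$ decides whether all executions satisfy $\phi$.

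For (b), let $\mathcal L$ be the set of marked words all of whose stretchings at the marks satisfy $\phi$. Modify the automaton for $\neg\phi$ so that, on a marked letter, it may read any positive number of copies at once, recording whether it passes an accepting state. The result accepts the complement of $\mathcal L$. By (F5), $\mathcal L$ has a computable B\"uchi automaton that is independent of $N$ and of the coefficients of the atoms.

By Lemma \ref{abs}(a), a $T$-pausable execution gives a path from $C_0$ whose word is in $\mathcal L$. Conversely, given such a path, take the execution from Lemma \ref{abs}(b) and allow pauses at all copies of marked letters. Every stretching at these slots is a stretching of the original word at its marks, so the execution is $T$-pausable. A search in the product graph again decides the question.

A successful search returns a finite path followed by a cycle. The plan begins with the path of Theorem \ref{summary}(c). It then alternates the paths of Lemma \ref{classes}(c) with the witnesses of the edges. After one turn of the cycle, the swarm is at a permutation of the configuration at which the cycle began.
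\end{proof}

\subsection{Distributed Monitoring}

\begin{assumption}\label{net}
The communication graph is connected, time-invariant and known to the agents. Each link is active infinitely often. Each agent has recorded its exact position at slot $k$, with coordinates in $2^{-b}\mathbb Z$.
\end{assumption}

\begin{corollary}\label{monitor}
Under Assumptions \ref{model} and \ref{net}, all agents obtain the summary of $\s(k)$ with $2(N-1)$ messages of $O(b+\log N)$ bits each. Each agent can then answer the decision questions of Theorem \ref{main} for $\s(k)$ and any formula, without further communication.

If $\phi$ is untimed and the agent also knows the labels at slots $0,\dots,k-1$, it can decide whether all, none, or only some continuations of the execution satisfy $\phi$. For fixed $\phi$, this takes time polynomial in $N$, $b$ and $k$.
\end{corollary}

\begin{proof}
Fix a rooted spanning tree. Each agent merges its own summary with those of its children, by Theorem \ref{summary}(b), and passes the result to its parent. The result at the root is sent back down. The values $P(s^j)$ are bounded and have a common denominator of $O(b+1)$ bits, which gives the message length.

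For the last claim, run the automaton for $\phi$ on the known labels. By Lemma \ref{abs} and invariance under stretching, some continuation satisfies $\phi$ exactly when some path of $\mathcal G_1$ from the vertex of $\s(k)$ is accepted from one of the states reached. Do the same for $\neg\phi$.
\end{proof}

No sound monitor can give a more definite verdict at slot $k$, even if it sees every position. The verdict arrives only after the aggregation has finished, so this is not a real-time guarantee under the single exchange per slot of \cite{YJ}. If position estimates are used at slot $k$, the verdict is unchanged whenever the estimated and the true configuration are joined by a path with constant label.

\subsection{Individual Goals}

A class forgets which agent is where. When each agent has its own goal, we must also know which permutations the swarm can realize.

\begin{theorem}\label{goals}
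Under Assumption \ref{model}, let $A$ be given by a Boolean combination of rational linear inequalities, and let $\s,\s'\in X_A$ be rational. One can decide in polynomial time whether an execution inside $X_A$ leads from $\s$ to $\s'$. The same holds for continuous paths in $X_A$.
\end{theorem}

\begin{proof}
Take $K$ as in Lemma \ref{abs}. By Theorem \ref{summary}(c), we may replace $\s$ and $\s'$ by explicit points of $Z_K$, and so by pieces. For continuous paths, the question is whether these pieces are connected in $\Gamma$. For executions, add an edge between $(g,B)$ and $(g,B')$ whenever $\|x-x'\|_\infty\le u_{\max}$ for some $x\in B$ and $x'\in B'$. The deformation in Lemma \ref{abs}, with $h=1$, shows that these edges account for all steps between components of $X_A$. In both cases we have an undirected graph on which permutations act, with polynomially many known orbits of vertices and edges.

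If the two patterns lie in different components of the quotient graph, the answer is no. Otherwise lift a spanning tree of their component. This gives a piece $\tilde p$ for each of its patterns $p$, all in one component $D$. For each orbit $e$ of directed edges from $p$ to $p'$, choose an edge that starts at $\tilde p$, and write its other end as $\tau_e\tilde p'$. Let $\mathcal H$ be the group generated by the permutations $\tau_e$ and the stabilizers of the $\tilde p$. Each stabilizer is generated by the transpositions within the groups of its piece.

Each generator maps some vertex of $D$ into $D$, so $\mathcal H$ preserves $D$. Every edge at $\tilde p$ is the image of a chosen edge under the stabilizer of $\tilde p$. Thus the set of all $\tau\tilde p$ with $\tau\in\mathcal H$ is closed under taking neighbors, and equals $D$. Since $\mathcal H$ contains the stabilizers, $\tau\tilde p$ and $\tau'\tilde p'$ are connected exactly when $\tau^{-1}\tau'\in\mathcal H$. Membership in a permutation group given by generators is decidable in polynomial time \cite{FHL}.
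\end{proof}

\section{CASE STUDY}\label{case}

Two planar examples show that neither the extra bits nor the pauses can simply be dropped.

\subsection{Equal Moments, Different Capabilities}

Let $S$ be the convex hexagon with depots at its vertices
\[
(5,0),\ (4,3),\ (3,4),\ (0,5),\ (-5,0),\ (0,-5).
\]
Let $u_{\max}=1/10$ and $P=(s_x,s_y,s_x^2,s_xs_y,s_y^2)$.

\begin{proposition}\label{bits}
In this model, for $N=32n$, there are $n+1$ configurations with equal GMs, no two of which can satisfy the same set of untimed formulas. Hence any summary that determines this set needs at least $\log_2N-5$ bits besides $N$ and $\eta$.
\end{proposition}

\begin{proof}
A team of the first kind has $25$ agents at $(4,3)$, six at $(0,5)$ and one at $(0,-5)$. A team of the second kind is its mirror image in the line $s_x=s_y$. For both kinds, the sum of $P$ is $(100,100,400,300,400)$. For $0\le t\le n$, let $\s_t$ consist of $t$ teams of the first kind and $n-t$ of the second. All the $\s_t$ have the same GMs.

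The quantities $\Delta=\sum_j(25-\|s^j\|^2)$ and $Y=\sum_j(s_y^j-s_x^j)$ are affine in $\eta$ and vanish at $\s_t$. We claim that
\[
\phi_r=(\Delta\le1)\ \mathcal U_{[0,\infty)}\ (\Delta\le0\wedge Y\ge50r)
\]
can be satisfied from $\s_t$ exactly when $r\le t$.

If $r\le t$, move $25r$ agents from $(4,3)$ to $(3,4)$ along the edge, one at a time. Throughout, $\Delta\le1/2$, and each agent adds $2$ to $Y$.

Conversely, $\Delta\le1$ forces $\|s^j\|\ge\sqrt{24}$ for all $j$. The segments from the origin to the midpoints of the other five edges stay within radius $\sqrt{22.5}$. A step has length at most $\sqrt2/10<\sqrt{24}-\sqrt{22.5}$, so no agent crosses these segments. They separate all depots from one another, except $(4,3)$ from $(3,4)$. When $\Delta\le0$, every agent is at a depot. Only the $25t$ agents that started at $(4,3)$ can then have increased $Y$, so $Y\le50t$.
\end{proof}

The extra bits matter for constraints that a single agent can violate, such as equalities or the exclusion of all agents from a region. At coarser scales the GMs lose less. If $S$ is connected, two configurations with equal GMs can be joined with a deviation of $O(1/N)$ in $\eta$. To see this, move the agents one at a time, in an order that keeps the partial sums of their changes in $P$ bounded, as the Steinitz lemma provides \cite{GSe}.

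\subsection{A Deadline Without a Pause}

\begin{proposition}\label{hard}
Let $S=[-1,1]^2$, $u_{\max}=1$ and $P=(s_y,s_x^2,s_xs_y)$. Given rational $\s(0)$ and $y$, it is NP-hard to decide whether some execution from $\s(0)$ satisfies $\top\,\mathcal U_{[1,1]}(\eta=y)$.
\end{proposition}

\begin{proof}
Scale an instance of \textsc{Partition} to rational numbers $a_1,\dots,a_N\in(0,1]$. Put $s^j(0)=(0,a_j-1)$ and $y=(\frac1N\sum_ja_j,1,0)$. After one step $s_y^j\le a_j$, so the first GM forces $s_y^j=a_j$ for all $j$. The second forces $s_x^j=\pm1$, and every choice of signs is reachable. The third then reads $\sum_j\pm a_j=0$.
\end{proof}

\section{CONCLUSION}

For a fixed semialgebraic model of point agents, specifications written in generalized moments have an exact abstraction of size polynomial in $N$, provided that the formula is untimed or the execution tolerates regular pauses. The information that the moments omit fits in $O(\log N)$ mergeable bits, and this order is optimal. It remains open to find the best exponent for common moments, to treat agents of positive size, and to maintain the summary in real time under the noisy gossip model of \cite{YJ}.

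\end{document}
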